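\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\LSq}{\mathrm{LS}_q}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Log-Sobolev inequalities for surface measures]{Logarithmic Sobolev inequalities for surface measures on uniformly convex spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $2\le p<\infty$ and $q=p/(p-1)$. G\"otze and Sambale proved that the cone measure on the $\ell_p^n$-sphere satisfies an $\LSq$-inequality with constant $\sigma^q$, where $\sigma=O(n^{-1/p})$, and asked whether the surface measure does so too. We show that it does, but that this fact is unstable. For $p>2$ and large $n$, there are permutation and sign invariant $p$-uniformly convex norms, within a factor $1+\epsilon$ of the $\ell_p^n$-norm, whose surface measure has an optimal $\sigma$ of order $n^{(p^2-7p+4)/(2p(2p-1))}$. This is unbounded for $p\ge7$. The examples are extremal: among $p$-uniformly convex norms whose unit ball has a ratio of circumradius to inradius at most $\kappa$, with $\kappa$ large and $\kappa\le\sqrt n$, the worst $\sigma$ is of order $\kappa^{1/(q+1)}n^{-1/p}$. By contrast, an inequality of Gromov--Milman type holds for the surface measure of every norm. Distances are always measured in the given norm.
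\end{abstract}

\subjclass{60E15, 52A21, 46B20}
\keywords{Concentration of measure, cone measure, $\ell_p^n$-sphere, logarithmic Sobolev inequality, surface measure, uniform convexity}

\maketitle

\section{Introduction}

\subsection{Cone and surface measures}
The unit sphere of a norm on $\R^n$ carries two natural probability measures. The cone measure $\mu$ is the radial projection of the uniform distribution on the unit ball, and the surface measure $\nu$ is the normalized Euclidean Hausdorff measure. By a theorem of Gromov and Milman \cite{GM87}, if the norm is $p$-uniformly convex, then $1$-Lipschitz functions fluctuate by $O(n^{-1/p})$ under $\mu$.

A functional inequality behind this behaviour is the $\LSq$-inequality
\begin{equation}\label{LS}
\Ent_m(|f|^q)\le\sigma^q\int\Gamma(f)^q\,dm
\end{equation}
for a probability measure $m$, where $\Gamma(f)$ is the modulus of the gradient with respect to the norm. Unlike a tail bound for Lipschitz functions, \eqref{LS} can be iterated, which leads to concentration of higher order. With this application in mind, G\"otze and Sambale \cite[Th.~4.2]{GS24} proved \eqref{LS} with $\sigma=O(n^{-1/p})$ for the cone measure $\mu_{p,n}$ of $\ell_p^n$, $p\ge2$. They carried the resulting tail bounds over to the surface measure $\nu_{p,n}$. At the end of \cite[Sect.~4.2]{GS24}, they ask whether \eqref{LS} itself holds for $\nu_{p,n}$ with a constant of the same order.

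\subsection{Results and overview}
The answer is positive. Since the result for the cone measure is true for all $p$-uniformly convex norms, one might expect the same for the surface measure, at least for norms which resemble $\ell_p^n$. The main purpose of this note is to show that this fails by a power of $n$, and to find that power. The relevant parameter is the ratio $\kappa$ of the circumradius to the inradius of the unit ball.

\begin{itemize}
\item Section \ref{sec:set} \emph{$\LSq$-inequalities on uniformly convex spheres} contains the precise statements, a comparison with earlier work and the basic tools.
\item In Section \ref{sec:ex} \emph{Lower bounds for perturbed spheres}, we construct $p$-uniformly convex norms whose surface measure requires $\sigma\ge c\kappa^{1/(q+1)}n^{-1/p}$, for any sufficiently large $\kappa\le\sqrt n$. For $p>2$ and $\kappa$ of order $n^{1/2-1/p}$, they can be chosen arbitrarily close to $\ell_p^n$ and with all its symmetries.
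\item In Section \ref{sec:up} \emph{A matching upper bound}, we prove that for $\kappa\le\sqrt n$, no $p$-uniformly convex norm behaves worse.
\item Section \ref{sec:pos} \emph{Inequalities without loss} answers the question for $\ell_p^n$ itself and extends the Gromov--Milman inequality to surface measures. In particular, the failure of \eqref{LS} in our examples is invisible in the tails of Lipschitz functions.
\end{itemize}
Two lemmas of a standard type are proved in the appendix.

\textbf{General convention.} We always assume $n\ge3$, $2\le p<\infty$ and $q=p/(p-1)$. The Euclidean norm is $|\cdot|$ and the $\ell_s^n$-norm is $|\cdot|_s$. The letters $c,C$ stand for positive constants, not necessarily the same at each occurrence. They may depend on $p$ and on the convexity constant $\alpha$ below, and in Section \ref{sec:ex} also on $\epsilon$, but never on $n$ or $\kappa$.

\section{\texorpdfstring{$\LSq$}{LSq}-inequalities on uniformly convex spheres}\label{sec:set}

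\subsection{General setting and results}
Let $\|\cdot\|$ be a norm on $\R^n$ with dual norm $\|\cdot\|_*$, unit ball $K$ and unit sphere $S$. Its modulus of convexity is
\[
\delta_K(t):=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|\colon x,y\in K,\ \|x-y\|\ge t\Big\},\qquad 0\le t\le2.
\]
We call the norm \emph{$(p,\alpha)$-convex} if $\delta_K(t)\ge\alpha t^p$ for all $t$. By Clarkson's inequality, $\ell_p^n$ has this property with $\alpha=1/(p2^p)$, and so does every Euclidean norm. We put $\alpha_p:=1/(2p8^p)$. The ratio of the Euclidean circumradius and inradius of $K$ is denoted by $\kappa(K)$. It equals $n^{1/2-1/p}$ for $\ell_p^n$, and by John's theorem every $K$ has a linear image for which it is at most $\sqrt n$.

For a Lipschitz function $f\colon S\to\R$, let
\[
\Gamma(f)(x):=\limsup_{S\ni y\to x}\frac{|f(x)-f(y)|}{\|x-y\|}.
\]
Given a probability measure $m$ on $S$, we write $\Ent_m(F):=\int F\log(F/\int F\,dm)\,dm$, and we denote by $\sigma_q(m)$ the smallest $\sigma$ such that \eqref{LS} holds for all Lipschitz functions. The cone measure of every $(p,\alpha)$-convex norm satisfies
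\begin{equation}\label{coneLS}
\sigma_q(\mu)\le Cn^{-1/p}.
\end{equation}
This is essentially due to Bobkov and Ledoux \cite{BL00}, and we recover it in Section \ref{sec:up}. Our first result answers the question from \cite{GS24}.

\begin{theorem}\label{th:lp}
The surface measure on the $\ell_p^n$-sphere satisfies
\[
c_pn^{-1/p}\le\sigma_q(\nu_{p,n})\le C_pn^{-1/p}.
\]
\end{theorem}

For smooth $f$, $\Gamma(f)$ is bounded by the $\ell_q^n$-norm of both the intrinsic and the usual gradient. Hence, the upper bound holds in both forms considered in \cite[Th.~4.2]{GS24}. Our main result shows that Theorem \ref{th:lp} does not survive small perturbations of the norm.

\begin{theorem}\label{th:main}
Let $p>2$, $\epsilon>0$ and $n\ge n_0(p,\epsilon)$. There is a $(p,\alpha_p)$-convex norm on $\R^n$, invariant under permutations and sign changes of the coordinates, such that $|x|_p\le\|x\|\le(1+\epsilon)|x|_p$ for all $x$ and
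\[
c_{p,\epsilon}\,n^{\gamma_p}\le\sigma_q(\nu)\le C_p\,n^{\gamma_p},\qquad
\gamma_p:=-\frac1p+\frac1{q+1}\Big(\frac12-\frac1p\Big)=\frac{p^2-7p+4}{2p(2p-1)}.
\]
\end{theorem}

Note that $\gamma_p>0$ for $p\ge7$. In this case $\sigma_q(\nu)\to\infty$, although $\sigma_q(\mu)\to0$ and $S$ has diameter $2$. Because of its symmetries, $K$ is in John position and in isotropic position up to scaling, so the effect is not caused by a poor choice of coordinates. The exponent is explained by the next theorem.

\begin{theorem}\label{th:kappa}
\begin{enumerate}
\item For every $(p,\alpha)$-convex norm, with $\kappa=\kappa(K)$,
\[
\sigma_q(\nu)\le C_{p,\alpha}\Big(\kappa^{1/(q+1)}n^{-1/p}+\frac\kappa n\Big).
\]
If $\kappa\le2\sqrt n$, the second summand can be omitted.
\item If $C_p\le\kappa\le\sqrt n$, there is a $(p,\alpha_p)$-convex norm with $\kappa(K)\le\kappa$ and
\[
\sigma_q(\nu)\ge c_p\,\kappa^{1/(q+1)}n^{-1/p}.
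\]
\end{enumerate}
\end{theorem}

For $p=2$, the worst log-Sobolev constant $\sigma_2(\nu)^2$ in this range is thus of order $\kappa^{2/3}/n$. We make no claim of optimality for $\kappa>\sqrt n$. On the level of concentration, $\kappa$ plays no role at all.

\begin{theorem}\label{th:conc}
Let $\|\cdot\|$ be any norm on $\R^n$ and $0\le t\le2$. If $A,B\subset S$ are Borel sets with $\|x-y\|\ge t$ for all $x\in A$, $y\in B$, then
\[
\nu(A)\nu(B)\le\tfrac75\,(1-\delta_K(t))^{2(n-1)}.
\]
In particular, if the norm is $(p,\alpha)$-convex and $f$ is $1$-Lipschitz with $\nu$-median $M_f$, then $\nu(|f-M_f|\ge t)\le6\exp\{-2\alpha(n-1)t^p\}$.
\end{theorem}

\subsection{Background and related work}
For the volume and the cone measure, the theory is well developed. Arias-de-Reyna, Ball and Villa \cite{ABV98} deduced the Gromov--Milman theorem from the Brunn--Minkowski inequality. We obtain Theorem \ref{th:conc} by running their argument in a random projection of $K$. Functional and isoperimetric versions on uniformly convex bodies are due to Bobkov and Ledoux \cite{BL00}, Bobkov and Zegarli\'nski \cite{BZ05}, and E.~Milman and Sodin \cite{MS08}.

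For the surface measure, the dimension-sharp results we are aware of concern $\ell_p^n$. Naor and Romik \cite{NR03} showed that $\mu_{p,n}$ and $\nu_{p,n}$ have total variation distance $O(n^{-1/2})$. Naor \cite{Nao07} compared their concentration functions, and \cite[Prop.~4.3]{GS24} gives tails of the form $C_pe^{-c_pnt^p}$ under $\nu_{p,n}$. These proofs use the explicit density $d\nu_{p,n}/d\mu_{p,n}$.

In general, the largest and smallest values of $d\nu/d\mu$ differ by a factor of at most $\kappa$. The Holley--Stroock argument \cite{HS87} therefore gives $\sigma_q(\nu)\le C\kappa^{1/q}n^{-1/p}$. Theorem \ref{th:kappa} shows that a polynomial loss does occur, but with a smaller exponent. Finer transference principles for log-Sobolev inequalities, like those of Barthe and E.~Milman \cite{BM13}, assume a lower curvature bound for the target space, which we do not have here.

\subsection{Methods of the proof}

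\subsubsection{Densities and gradients}
The gradient $J(x)$ of the norm exists $\mu$-almost everywhere on $S$, and $\|J(x)\|_*=\ip{J(x)}x=1$. Put $w:=|J|$ and $\bar w:=\int w\,d\mu$, so that $\xi:=J/w$ is the outer unit normal. Since $d\mu=\ip x\xi\,d\mathcal H^{n-1}/(n\vol_n(K))$, we have
\begin{equation}\label{dens}
d\nu=\frac w{\bar w}\,d\mu,\qquad\mathcal H^{n-1}(S)=n\bar w\,\vol_n(K).
\end{equation}
Dilating $K$ does not affect our statements. If $K$ has inradius $1$, then
\begin{equation}\label{norm}
|\cdot|\le\|\cdot\|_*,\qquad1/\kappa\le w\le1.
\end{equation}
In particular, $\nu\le\kappa\mu$ in any normalization.

We extend each Lipschitz function $f$ on $S$ by $f(x):=f(x/\|x\|)$. The extension is differentiable at $\mu$-almost every point of $S$, and there $\|\nabla f\|_*\le2\Gamma(f)$, because $\|y/\|y\|-x\|\le2\|y-x\|$ for $x\in S$. Let $\lambda_L$ denote the uniform distribution on a convex body $L$. If $\varphi\ge0$ is homogeneous of degree $-q$, polar integration yields
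\begin{equation}\label{polar}
\int\varphi\,d\lambda_K=\frac n{n-q}\int\varphi\,d\mu\le3\int\varphi\,d\mu.
\end{equation}

\subsubsection{Projections}
For $u\ne0$, let $P_u$ be the orthogonal projection onto $u^\perp$ and $L:=P_uK$. Over each interior point $y$ of $L$ there are exactly two points $x_\pm(y)\in S$, which we label such that $x_+(y)-x_-(y)=\ell(y)u$ with $\ell(y)>0$. Put $F(u):=\int|\ip\xi u|\,d\nu$. The area formula gives Cauchy's identity $2|u|\vol_{n-1}(L)=F(u)\mathcal H^{n-1}(S)$ and, for Borel functions $\varphi\ge0$,
\begin{equation}\label{proj}
\int\varphi(x_\pm)\,d\lambda_L=\frac2{F(u)}\int\varphi\,\ip\xi{\pm u}_+\,d\nu.
\end{equation}
Together with \eqref{dens}, this shows that for Borel sets $A\subset S$,
\begin{equation}\label{proj2}
\lambda_L(P_uA)\ge\frac1{F(u)}\int_A|\ip\xi u|\,d\nu,\qquad\int\ell\,d\lambda_L=\frac2{n\bar wF(u)}.
\end{equation}

\subsubsection{Entropy and capacity}
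Lower bounds on $\sigma_q$ will come from the following consequence of Jensen's inequality:
\begin{equation}\label{jensen}
\Ent_m(|f|^q)\ge\log\frac1{m(f\ne0)}\int|f|^q\,dm.
\end{equation}
For upper bounds we use a known capacity criterion, cf.\ \cite{BR03,BZ05} and \cite[Sect.~1.3.2]{MS08}. Put $\psi(a):=a\log(1/a)$, and call a Lipschitz function $f\colon S\to[0,1]$ \emph{$m$-admissible} if $m(f=0)\ge1/2$.

\begin{lemma}\label{lem:cap}
If $\psi(m(f=1))\le M\int\Gamma(f)^q\,dm$ for every $m$-admissible $f$, then $\sigma_q(m)^q\le CM$.
\end{lemma}

A proof is included in Appendix \ref{app}.

\section{Lower bounds for perturbed spheres}\label{sec:ex}

\subsection{The construction}
We treat two cases at once. Each consists of a norm $N$, seminorms $U,V,W$ and a number $\kappa_0\le\sqrt n$.
\begin{itemize}
\item[(I)] For Theorem \ref{th:main}, let $p>2$, $\kappa_0:=n^{1/2-1/p}$ and
\[
N(x):=|x|_p,\quad U(x):=n^{-1/q}|x|_1,\quad V(x):=|x|_\infty,\quad W(x):=|x|_{2p-2}.
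\]
\item[(II)] For Theorem \ref{th:kappa} (2), let $\kappa_0:=\kappa/2$ and
\[
N(x):=\Big(x_1^2+\kappa_0^{-2}\sum_{i\ge2}x_i^2\Big)^{1/2},\quad U(x):=\frac{|x_2|}{\kappa_0},\quad V(x):=W(x):=|x_1|.
\]
\end{itemize}
In both cases $|x|/\kappa_0\le N(x)\le|x|$, $U\le N$ and $V\le W\le N$. Moreover, almost everywhere,
\begin{equation}\label{grads}
|\nabla U|=\frac1{\kappa_0},\qquad|\nabla V|=1,\qquad
|\nabla N|\le\begin{cases}(W/N)^{p-1}&\text{in case (I)},\\ W/N+1/\kappa_0&\text{in case (II)}.\end{cases}
\end{equation}

We identify subsets of a sphere with the cones they generate. Let $\mu_0$ be the cone measure of $N$. There are $\theta'\in(0,1)$ and $c_0>0$, depending on $p$ only, such that
\begin{equation}\label{LD}
\mu_0(U\ge\theta'N)\le2e^{-c_0n}.
\end{equation}
In case (II), this is the usual bound for spherical caps. In case (I), $\mu_0$ is the law of $Z/|Z|_p$, where the $Z_i$ are independent with density proportional to $e^{-|s|^p/p}$, cf.\ \cite{SZ90}. Thus $U/N$ is distributed as $n^{-1}\sum|Z_i|/(n^{-1}\sum|Z_i|^p)^{1/p}$. Since $\E|Z_1|<1=\E|Z_1|^p$, \eqref{LD} follows from Cram\'er's bound.

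Fix $\theta:=(1+\theta')/2$ and $0<\epsilon\le\min\{1/2,c_0/4\}$, and define
\begin{equation}\label{def}
\|x\|:=N(x)+\epsilon\max\{U(x)+\tau V(x),\ \theta N(x)\},\qquad\tau:=\kappa_0^{-1/(q+1)}.
\end{equation}
Then $N\le\|\cdot\|\le(1+2\epsilon)N$, so that $\kappa(K)\le2\kappa_0$. The norm is $(p,\alpha_p)$-convex by Lemma \ref{lem:uc} in the appendix. It is invariant under sign changes, and in case (I) also under permutations. From now on, $\kappa_0$ is assumed to be large in terms of $p$ and $\epsilon$. Since $n\ge\kappa_0^2$, so is $n$.

The idea is as follows. The two terms in the maximum agree along a ridge of $S$. On an exponentially small part of $S$, the density $w$ jumps from order $1/\kappa_0$ to order $\tau$ across this ridge. We isolate a piece of the heavy side by two cut-offs. One has slope $n$, but takes place on the light side. The other one acts along the ridge and needs slope $n\tau$ only. The costs $n^q/\kappa_0$ and $\tau(n\tau)^q$ are equal for our choice of $\tau$.

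\subsection{Volume estimates}
For $\eta\ge0$ and $t>0$, consider the closed cones
\[
Q(\eta):=\{\theta N\le(1+\eta)U\},\qquad E(\eta,t):=\{\theta N-\tau V\le(1+\eta)U,\ W\le tU\}.
\]
Put $t_0:=C_0\kappa_0^{-1/(p-1)}$ in case (I) and $t_0:=C_0/\kappa_0$ in case (II), where $C_0\ge1$ is a large constant depending on $p$.

\begin{lemma}\label{lem:vol}
There are numbers $t_0\le t<t'\le2t_0$ with $t'-t\ge1/(2n\tau)$ and
\[
0<\mu(E(1/n,t'))\le C\mu(E(0,t)).
\]
\end{lemma}

\begin{proof}
In case (I), let $\Delta:=\{x\in[0,\infty)^n\colon U(x)=1\}$ and $o:=n^{-1/p}(1,\ldots,1)$. In case (II), let $\Delta:=\{x\colon x_2=\kappa_0\}$ and $o:=\kappa_0e_2$. Then $U=1$ on $\Delta$, $o\in\Delta$ and $N(o)=1$. In particular, $\mu(Q(0))>0$. For cones $E$ which are invariant under sign changes, $\mu(E)$ is a fixed multiple of $\int_{E\cap\Delta}\|x\|^{-n}dx$.

Let $\eta\le(1-\theta)/2$ and $s:=\eta/(1-\theta)$, and consider the map $Tx:=(1-s)x+so$ on $\Delta$. The point $o$ is an average of permutations of $x$ in case (I), and of sign changes of $x$ in case (II). Hence $T$ increases neither $\|\cdot\|$ nor $W$. Furthermore,
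\[
N(Tx)\le(1-s)N(x)+s,\qquad V(Tx)\ge(1-s)V(x).
\]
Since $(1-s)(1+\eta)+s\theta\le1$, it follows that $T$ maps $Q(\eta)\cap\Delta$ into $Q(0)$ and $E(\eta,t)\cap\Delta$ into $E(0,t)$. Its Jacobian is $(1-s)^{n-1}$, and so for all $t>0$,
\begin{equation}\label{growth}
\mu(Q(\eta))\le e^{Cn\eta}\mu(Q(0)),\qquad\mu(E(\eta,t))\le e^{Cn\eta}\mu(E(0,t)).
\end{equation}

Next, let $X$ have density proportional to $\|x\|^{-n}$ on $Q(0)\cap\Delta$. In case (I), its law is a mixture of the uniform distributions on the sets $Q(0)\cap\Delta\cap rK$, $r>0$, which are convex and permutation invariant. Under each of them, every coordinate is non-negative and log-concave with mean $n^{-1/p}$. By the equivalence of moments of log-concave variables \cite{Bor74},
\[
\E W(X)^{2p-2}\le Cn\cdot n^{-(2p-2)/p}=C\kappa_0^{-2}.
\]
In case (II), $Q(0)\cap\Delta$ is a centered Euclidean ball of radius at most $1/\theta$ in the coordinates $(x_1,x_3/\kappa_0,\ldots,x_n/\kappa_0)$. On each concentric sphere, the density of $X$ is a non-increasing function of $|x_1|$. Therefore $\E W(X)^2\le\theta^{-2}/(n-1)\le C\kappa_0^{-2}$.

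In both cases, $W(X)\le t_0$ with probability at least $1/2$ if $C_0$ is large, and thus $\mu(E(0,t_0))\ge\mu(Q(0))/2$. On the other hand, $V\le W$ implies $E(0,2t_0)\subset Q(2\tau t_0)$. By \eqref{growth},
\[
\mu(E(0,2t_0))\le2e^{Cn\tau t_0}\mu(E(0,t_0)).
\]
Note that $n\tau t_0\ge n/\kappa_0^2\ge1$. Divide $[t_0,2t_0]$ into $\lceil n\tau t_0\rceil$ intervals of equal length. This length is at least $1/(2n\tau)$, and one of the intervals, say $[t,t']$, must satisfy $\mu(E(0,t'))\le C\mu(E(0,t))$. It remains to apply \eqref{growth} with $\eta=1/n$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{th:main} and Theorem \ref{th:kappa} (2)]
With $t,t'$ from Lemma \ref{lem:vol}, put $A:=E(0,t)\cap S$ and $\Omega:=E(1/n,t')\cap S$. On $\Omega$ we have $\theta N\le(1+1/n+2\tau t_0)U$, and hence $U\ge\theta'N\ge\theta'/2$. Since $\nu\le2\sqrt n\,\mu$ and $\mu\le(1+2\epsilon)^n\mu_0$ on cones, \eqref{LD} gives
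\begin{equation}\label{small}
\nu(\Omega)\le4\sqrt n\,e^{-c_0n/2}\le e^{-cn}.
\end{equation}

Let $\phi(s):=\min\{1,(1-s)_+\}$ and
\[
f:=\phi\Big(n\Big(\frac{\theta N-\tau V}U-1\Big)\Big)\,\phi\Big(\frac{W/U-t}{t'-t}\Big),
\]
with $f:=0$ where $U=0$. This function equals $1$ on $A$ and vanishes outside $\Omega$. The functions $N,U,V,W$ are $1$-Lipschitz for $\|\cdot\|$, and $U\ge c$ on $\Omega$. Hence $f$ is Lipschitz on $S$ with $\Gamma(f)\le Cn\mathbf 1_\Omega$. Near any point of $\Omega_1:=\Omega\cap\{\theta N<U+\tau V\}$, the first factor of $f$ equals $1$, so that $\Gamma(f)\le Cn\tau$ on $\Omega_1$.

We now estimate $w$. On $\Omega$ we have $W\le2t_0N$, and so $|\nabla N|\le C/\kappa_0$ by \eqref{grads}. Recall that two Lipschitz functions have the same gradient almost everywhere on the set where they agree. On $\Omega\setminus\Omega_1$ the norm equals $(1+\epsilon\theta)N$, whence $w\le C/\kappa_0$ almost everywhere. On $A\cup\Omega_1$ it equals $N+\epsilon U+\epsilon\tau V$, whence $|w-\epsilon\tau|\le C/\kappa_0\le\epsilon\tau/2$ almost everywhere. By \eqref{dens}, Lemma \ref{lem:vol} and $\tau^{q+1}=1/\kappa_0$,
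\begin{align*}
\bar w\int\Gamma(f)^q\,d\nu&\le C\Big(\frac{n^q}{\kappa_0}+\tau(n\tau)^q\Big)\mu(\Omega)\le Cn^q\tau^{q+1}\mu(A),\\
\bar w\int f^q\,d\nu&\ge c\tau\mu(A).
\end{align*}
Combining these bounds with \eqref{jensen} and \eqref{small}, we obtain $\sigma_q(\nu)^q\ge cn^{1-q}\tau^{-q}$, that is,
\[
\sigma_q(\nu)\ge c\,\kappa_0^{1/(q+1)}n^{-1/p}.
\]
In case (II), with $\epsilon$ fixed in terms of $p$, this is Theorem \ref{th:kappa} (2). In case (I), it is the lower bound of Theorem \ref{th:main}, since $\epsilon$ in \eqref{def} may be arbitrarily small. The upper bound there follows from $\kappa(K)\le2n^{1/2-1/p}$ and Theorem \ref{th:kappa} (1), which we prove next.
\end{proof}

\section{A matching upper bound}\label{sec:up}

In this section, the norm is $(p,\alpha)$-convex, $K$ has inradius $1$ and $\kappa=\kappa(K)$.

\subsection{Transport estimates}
We join the sets where $f$ is large and small by random curves whose positions have bounded densities. Optimal transport has been used in this way to prove Poincar\'e inequalities, e.\,g.\ in \cite{LV07}.

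\begin{lemma}\label{lem:coup}
Let $L$ be the unit ball of a norm $\|\cdot\|_L$ in dimension $d$, let $0<a\le b$, and let $A,B\subset L$ satisfy $\lambda_L(A)\ge a$ and $\lambda_L(B)\ge b$. There is a random pair $(Y_0,Y_1)\in A\times B$ such that $Y_t:=(1-t)Y_0+tY_1$ has $\lambda_L$-density at most $2a^{-1}(a/b)^t$ for each $t\in[0,1]$, and
\[
\|Y_{1/2}\|_L\ge1-d^{-1}\log(2/a).
\]
\end{lemma}

\begin{proof}
First couple the uniform distributions on $A$ and $B$ by the Brenier map $\nabla\varphi$. By McCann \cite[Prop.~1.3 and Th.~4.4]{McC97}, $Y_t$ has a density $\rho_t$, and almost surely
\[
\rho_0(Y_0)=\rho_t(Y_t)\det\big((1-t)I+tD^2\varphi(Y_0)\big).
\]
Since $\det((1-t)I+tH)\ge(\det H)^t$ for positive semidefinite $H$, we get $\rho_t\le\lambda_L(A)^{t-1}\lambda_L(B)^{-t}\le a^{t-1}b^{-t}$. Hence the event $\|Y_{1/2}\|_L<1-s$ has probability at most $e^{-ds}/a$, which equals $1/2$ for $s=d^{-1}\log(2/a)$. Now condition on its complement.
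\end{proof}

\begin{lemma}\label{lem:cone}
Let $f$ be Lipschitz on $S$ and $0<a\le1/2$. If $\mu(f=1)\ge a$ and $\mu(f=0)\ge\sqrt{a/2}$, then $\int\Gamma(f)^q\,d\mu\ge cn^{q/p}\psi(a)$.
\end{lemma}

\begin{proof}
Put $k:=\log(1/a)$ and $b:=\sqrt{a/2}$. Apply Lemma \ref{lem:coup} to the subsets $\{f=1\}$ and $\{f=0\}$ of $K$. By uniform convexity, $\|Y_0-Y_1\|\le C(k/n)^{1/p}$. The segment almost surely avoids the origin. Indeed, a segment through $0$ spends time at least $r/2$ in $rK$ for small $r$ (or stays inside it), whereas the expected time spent there is $O(r^n)$. By H\"older's inequality and \eqref{polar},
\begin{align*}
1&\le C\Big(\frac kn\Big)^{1/p}\int_0^1\E\|\nabla f(Y_t)\|_*\,dt\\
&\le C\Big(\frac kn\Big)^{1/p}\Big(\frac1a\int\Gamma(f)^q\,d\mu\Big)^{1/q}\int_0^1\Big(\frac ab\Big)^{t/q}dt.
\end{align*}
The last integral is at most $C/k$. Since $q-q/p=1$, the claim follows.
\end{proof}

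Lemmas \ref{lem:cap} and \ref{lem:cone} imply \eqref{coneLS}. For the surface measure, we lift segments from $L=P_uK$ to the upper half of $S$. Put
\[
G_u:=\|\nabla f\|_*+|\ip{\nabla f}u|.
\]

\begin{lemma}\label{lem:lift}
Let $u\ne0$, $\tau_0,\tau_1\in(0,1]$ and $0<a\le b\le1/2$. Let $f$ be Lipschitz on $S$, and let $A_0,A_1\subset S$ be Borel sets with $\ip Ju\ge\tau_i$ on $A_i$, $\lambda_L(P_uA_0)\ge a$ and $\lambda_L(P_uA_1)\ge b$. If $f=1$ on $A_0$ and $f\le1/2$ on $A_1$, then
\[
\int G_u(x_+)^q\,d\lambda_L\ge\frac{ca}{I^q}\Big(\frac n{\log(1/a)}\Big)^{q/p},\quad\text{where }
I:=\int_0^1\Big(\frac1{t+\tau_0}+\frac1{1-t+\tau_1}\Big)\Big(\frac ab\Big)^{t/q}dt.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:coup} to $P_uA_0$ and $P_uA_1$, and put $X_t:=x_+(Y_t)$. Since $\ip Ju>0$ on $A_i$, we have $X_i\in A_i$ for $i=0,1$. Moreover,
\[
X_t=(1-t)X_0+tX_1+\beta(t)u
\]
with a concave function $\beta\ge0$ which vanishes at $0$ and $1$. Every point over $Y_{1/2}$ has norm at least $\|Y_{1/2}\|_L$. Applying uniform convexity to the pairs $X_0,X_1$ and $(X_0+X_1)/2,X_{1/2}$, we find
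\[
\|X_0-X_1\|\le D,\qquad\beta(1/2)\|u\|\le D,\qquad D:=C\Big(\frac{\log(1/a)}n\Big)^{1/p}.
\]
By concavity, $\beta\le2\beta(1/2)$. Furthermore, $\ip{J(X_0)}{X_t-X_0}\le0$ gives $\tau_0\beta(t)\le tD$. Hence, for almost all $t\le1/2$,
\[
|\beta'(t)|\le\frac{\beta(t)}t\le\min\Big\{\frac D{\tau_0},\frac{2D}{t\|u\|}\Big\},
\]
and the symmetric bound holds for $t\ge1/2$. In particular, $t\mapsto X_t$ is Lipschitz. By \eqref{proj} and Fubini's theorem, almost surely $f$ is differentiable at $X_t$ for almost all $t$. As $|\ip{\nabla f}u|\le\min\{1,\|u\|\}G_u$, we obtain
\[
\Big|\frac d{dt}f(X_t)\Big|\le CD\Big(\frac1{t+\tau_0}+\frac1{1-t+\tau_1}\Big)G_u(X_t).
\]
Integrate over $t$ and take expectations. The left-hand side gives at least $1/2$. On the right, use $(\E G_u(X_t))^q\le2a^{-1}(a/b)^t\int G_u(x_+)^q\,d\lambda_L$.
\end{proof}

\subsection{Proof of Theorem \ref{th:kappa} (1)}
Let $f$ be $\nu$-admissible, and write
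\[
A:=\{f=1\},\quad B:=\{f=0\},\quad a:=\nu(A),\quad k:=\log\frac1a,\quad\cE:=\int\Gamma(f)^q\,d\nu.
\]
We may assume $a>0$. Put $\tau:=\kappa^{-1/(q+1)}$. By Lemma \ref{lem:cap}, it suffices to show that
\begin{equation}\label{goal}
\cE\ge c\min\{\tau^qn^{q/p},(n/\kappa)^q\}\,\psi(a).
\end{equation}
The last assertion of (1) then follows since $n^{-1/2}\le n^{-1/p}$. Note that $\int\Gamma(f)^q\,d\mu\le\kappa\bar w\cE$ by \eqref{dens} and \eqref{norm}. Call $a$ \emph{small} if $a\le(2\kappa)^{-3}$.

\emph{Step 1: sets of low density.} Suppose that $a$ is small and $\nu(A\cap\{w\le\tau\})\ge a/2$. Then $\mu(A)\ge a':=\bar wa/(2\tau)$. We have $a'\le\kappa a\le a^{2/3}\le(2\kappa)^{-2}$ and $\mu(B)\ge1/(2\kappa)$. Hence Lemma \ref{lem:cone} yields
\[
\kappa\bar w\cE\ge cn^{q/p}\psi(a')\ge cn^{q/p}\,\frac{\bar w}\tau\,\psi(a).
\]
Since $\kappa\tau=\tau^{-q}$, this proves \eqref{goal}.

In the remaining cases, put $\rho:=\tau$ if $a$ is small and $\rho:=1/\kappa$ otherwise. Then $A':=A\cap\{w\ge\rho\}$ satisfies $\nu(A')\ge a/2$.

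\emph{Step 2: choice of a direction.} Let $u$ be a standard Gaussian vector. At any fixed point of $S$ where $\xi$ is defined, $|\ip\xi u|<1/10$ with probability at most $1/10$. By Markov's inequality, with probability at least $3/5$ the set $\{|\ip\xi u|\ge1/10\}$ contains at least half of the $\nu$-measure of $A'$ and of $B$. Since $|\nabla f|\le\|\nabla f\|_*\le2\Gamma(f)$, each of the bounds
\begin{equation}\label{goodu}
F(u)\le C,\qquad\int G_u^q\,|\ip\xi u|\,d\nu\le C\cE,\qquad\int|\ip{\nabla f}u|^q\,d\mu\le C\kappa\bar w\cE
\end{equation}
holds with probability at least $9/10$. Fix a vector $u$ with all these properties. Then $F(u)\ge1/40$. Replacing $u$ by $-u$ if necessary, the set $A_0:=A'\cap\{\ip\xi u\ge1/10\}$ has $\nu(A_0)\ge a/8$. On $A_0$ we have $\ip Ju\ge\tau_0:=\rho/10$. By \eqref{proj} and \eqref{proj2}, there is a constant $c_1>0$ such that
\begin{equation}\label{sizes}
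\lambda_L(P_uA_0)\ge c_1a,\qquad\lambda_L(P_uB)\ge4c_1,\qquad\int G_u(x_+)^q\,d\lambda_L\le C\cE.
\end{equation}

\emph{Step 3: from the lower to the upper half.} Again by \eqref{proj} and \eqref{proj2}, the $\lambda_L$-means of $\ell$ and of $1/\ip{J(x_+)}u$ are at most $C/(n\bar w)$ and $C\kappa$, respectively. Hence there is a set $H\subset P_uB$ of interior points of $L$, with $\lambda_L(H)\ge2c_1$, on which
\[
\ell\le\frac C{n\bar w},\qquad\ip{J(x_+)}u\ge\tau_1:=\frac c\kappa.
\]
Let $H':=H\cap\{f(x_+)>1/2\}$. On $H'$ we must have $x_-\in B$. Therefore, for almost every $y\in H'$,
\[
2^{-q}\le\ell(y)^{q-1}\int_0^{\ell(y)}|\ip{\nabla f(x_-(y)+su)}u|^q\,ds.
\]
We integrate over $H'$ and use Fubini's theorem, \eqref{polar} and \eqref{goodu}. This gives
\[
\lambda_L(H')\le\frac C{(n\bar w)^{q-1}}\int\ell\,d\lambda_L\int|\ip{\nabla f}u|^q\,d\lambda_K\le\frac{C\kappa\bar w}{(n\bar w)^q}\,\cE\le C\Big(\frac\kappa n\Big)^q\cE,
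\]
where the last step uses $\bar w\ge1/\kappa$. If $\lambda_L(H')\ge c_1$, then \eqref{goal} follows, as $\psi\le1$.

\emph{Step 4: transport in the upper half.} Otherwise, we apply Lemma \ref{lem:lift} to $A_0$ and $A_1:=x_+(H\setminus H')$, with $c_1a$ and $c_1$ in place of $a$ and $b$. By \eqref{sizes},
\[
\cE\ge\frac{cn^{q/p}\psi(a)}{(kI)^q},\qquad I=\int_0^1\Big(\frac1{t+\tau_0}+\frac1{1-t+\tau_1}\Big)e^{-kt/q}dt.
\]
If $a$ is not small, then $k\le3\log(2\kappa)$ and $I\le C\log(2\kappa)$. If $a$ is small, then $\tau_0=\tau/10$, and splitting the integral of the second summand at $1/2$ gives
\[
kI\le\frac q{\tau_0}+2q+Cke^{-k/(2q)}\log(2\kappa).
\]
Since $\log^2(2\kappa)\le C/\tau$, in both cases $kI\le C/\tau$. This proves \eqref{goal}.\qed

\section{Inequalities without loss}\label{sec:pos}

\subsection{The \texorpdfstring{$\ell_p^n$}{lpn}-sphere}
In the examples of Section \ref{sec:ex}, the density $w$ has a jump. For $\ell_p^n$, $\log w$ hardly changes on the scale $n^{-1/p}$. This allows for a perturbation argument in the spirit of Aida and Shigekawa \cite{AS94}.

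\begin{proof}[Proof of Theorem \ref{th:lp}]
Write $\mu=\mu_{p,n}$, $\nu=\nu_{p,n}$, $\kappa=n^{1/2-1/p}$ and $h:=w/\bar w$. On $S$ we have $w=|x|_{2p-2}^{p-1}\ge1/\kappa$. Since $|\cdot|_{2p-2}$ is $1$-Lipschitz for $|\cdot|_p$,
\begin{equation}\label{logh}
\Gamma(\log h)\le(p-1)\kappa^{1/(p-1)}\le Cn^{1/(2p)}.
\end{equation}
Let $Z$ be as in the proof of \eqref{LD}. Then $Z/|Z|_p$ is independent of $|Z|_p$ by \cite{SZ90}, and so $\int|x_1|^s\,d\mu=\E|Z_1|^s/\E|Z|_p^s$. As $\E|Z|_p^p=n$ and $q\le p\le2p-2$, Jensen's inequality yields
\[
\int|x_1|^q\,d\mu\ge cn^{-q/p},\qquad\int w^2\,d\mu\le C\kappa^{-2}.
\]
In particular, $h\ge c$ and $\int h^2\,d\mu\le C$, cf.\ also \cite[Lem.~4.4]{GS24}. Applying \eqref{jensen} to the function $(x_1)_+$ now proves the lower bound.

For the upper bound, let $f$ be $\nu$-admissible and $g:=fh^{1/q}$. By the Cauchy--Schwarz inequality, $\mu(g=0)\ge c$. Hence \eqref{jensen} shows that $\int f^q\,d\nu=\int g^q\,d\mu\le C\,\Ent_\mu(g^q)$. Moreover,
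\[
\Ent_\nu(f^q)=\Ent_\mu(g^q)-\int f^q\log h\,d\nu\le\Ent_\mu(g^q)+C\int f^q\,d\nu.
\]
We have $\Gamma(g)\le h^{1/q}(\Gamma(f)+f\,\Gamma(\log h))$, so that \eqref{coneLS} and \eqref{logh} lead to
\[
\Ent_\nu(f^q)+\int f^q\,d\nu\le C\,\Ent_\mu(g^q)\le Cn^{-q/p}\int\Gamma(f)^q\,d\nu+Cn^{-q/(2p)}\int f^q\,d\nu.
\]
For $n\ge n_0(p)$, the last term can be absorbed into the left-hand side.

Finally, suppose that $a:=\nu(f=1)>0$, and let $\varphi:=\log(1+a^{-1}\mathbf 1_{\{f=1\}})$. Then $\int e^\varphi\,d\nu=2$, and the variational formula for the entropy gives
\[
\psi(a)\le\int f^q\varphi\,d\nu\le\Ent_\nu(f^q)+\log2\int f^q\,d\nu\le Cn^{-q/p}\int\Gamma(f)^q\,d\nu.
\]
We conclude by Lemma \ref{lem:cap}. The dimensions $n<n_0(p)$ are covered by Theorem \ref{th:kappa} (1).
\end{proof}

\subsection{Concentration inequalities}

\begin{proof}[Proof of Theorem \ref{th:conc}]
We may assume that $A$ and $B$ are compact and non-empty. We have $(A+B)/2\subset(1-\delta_K(t))K$, and this inclusion is preserved by $P_u$. The Brunn--Minkowski inequality in $u^\perp$ therefore gives
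\[
\big(\lambda_L(P_uA)\lambda_L(P_uB)\big)^{1/2}\le(1-\delta_K(t))^{n-1}.
\]
By the Cauchy--Schwarz inequality and \eqref{proj2}, it follows that for all $u\ne0$,
\[
\int_A|\ip\xi u|^{1/2}\,d\nu\int_B|\ip\xi u|^{1/2}\,d\nu\le\sqrt{\nu(A)\nu(B)}\,(1-\delta_K(t))^{n-1}F(u).
\]
We average over a standard Gaussian vector $u$. If $g,g'$ are jointly Gaussian standard variables, then $\E|gg'|^{1/2}\ge(\E|g|^{1/2})^2$. Indeed, the Hermite expansion of an even function has only even terms, and each of them contributes non-negatively to the covariance. Since $\E F(u)=\E|g|$, we arrive at
\[
\nu(A)\nu(B)\le\frac{(\E|g|)^2}{(\E|g|^{1/2})^4}\,(1-\delta_K(t))^{2(n-1)}.
\]
In terms of Euler's Gamma function, the constant equals $\pi/\Gamma(3/4)^4=1.393\ldots<7/5$. For the tail bound, apply this to $A=\{f\le M_f\}$ and $B=\{f\ge M_f+t\}$, and likewise to $-f$.
\end{proof}

\appendix
\section{Auxiliary Tools}\label{app}

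\subsection{The capacity criterion}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
Since $\Gamma(|f|)\le\Gamma(f)$, it suffices to prove \eqref{LS} for $f\ge0$. Let $b$ be a median of $f$ and $g:=f-b$. By homogeneity, we may assume $\int|g|^q\,dm=1$. With $\Phi(s):=s\log s-s+1$, we have $\Ent_m(f^q)\le r\int\Phi(f^q/r)\,dm$ for every $r>0$. Since $q\le2$, we also have $\Phi((1+s)^q)\le C|s|^q\log(e+|s|)$ for $s\ge-1$. If $b\ge1$, we take $r=b^q$ and $s=g/b$. If $b<1$, we take $r=1$ and $s=f-1$, so that $|s|\le1+|g|$. In both cases,
\[
\Ent_m(f^q)\le C\int|g|^q\log(e+|g|)\,dm.
\]

For $j\in\mathbb Z$, the function $g_j:=\min\{1,(2^{1-j}g-1)_+\}$ is $m$-admissible, and $a_j:=m(g_j=1)=m(g\ge2^j)\le\min\{1/2,2^{-jq}\}$. Thus $\log(e+2^{j+1})\le C\log(1/a_j)$, and
\begin{align*}
\int g_+^q\log(e+g_+)\,dm&\le C\sum_j2^{jq}\psi(a_j)\\
&\le CM\sum_j\int_{\{2^{j-1}\le g\le2^j\}}\Gamma(f)^q\,dm\le CM\int\Gamma(f)^q\,dm.
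\end{align*}
The same argument applies to $-g$.
\end{proof}

\subsection{Uniform convexity}

\begin{lemma}\label{lem:uc}
Let $N$ be a $(p,\alpha)$-convex norm and $N'\le N$ a seminorm. Then $\|\cdot\|:=N+N'$ is $(p,\alpha4^{-p}/2)$-convex.
\end{lemma}

\begin{proof}
It is enough to consider $\|x\|=\|y\|=1$, cf.\ \cite[Sect.~1.e]{LT79}. Assume $N(x)\le N(y)$, and put $x':=x/N(x)$ and $y':=y/N(y)$. Since $x+y=N(x)(x'+y')+(N(y)-N(x))y'$ and $N(x)\ge1/2$,
\[
2-\|x+y\|\ge N(x)+N(y)-N(x+y)\ge\alpha N(x'-y')^p.
\]
Finally, $x=x'/\|x'\|$ and $y=y'/\|y'\|$ with $\|x'\|\ge1$, so that $\|x-y\|\le2\|x'-y'\|\le4N(x'-y')$.
\end{proof}

\end{document}
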